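# Playing Against No-Regret Players in Gaussian Games: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer plays a finite game repeatedly against $k$ learners, knowing about their algorithms only that they have no regret. D'Andrea showed that he can secure the Hannan pessimistic Stackelberg value, and the correlated one if the learners have no internal regret. How much is this worth in a typical game? Could another strategy secure more?

We answer both questions for games with independent standard Gaussian payoffs, in which each learner has $m$ actions and the optimizer has $N$. Put $N^*=4m^{k-1}\ln m$ when $k\ge2$ is fixed and $m\to\infty$, and put $N^*=2^k$ when $m=2$ and $k\to\infty$. If $N/N^*\to\rho\in(0,\infty)$, the best payoff per round that any strategy guarantees converges in probability to an explicit number $\psi(\rho)$, the same for both notions of regret. For $\rho\le1$ this number is zero, which the optimizer secures asymptotically even against arbitrary opponents. For $\rho>1$ it is positive. Against a single learner, by contrast, his guarantee tends to infinity with $N$.

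## 1 Introduction

A person who bids or sets prices against software rarely knows which algorithms he faces. He may still know that they have no regret. What is this knowledge worth, and how does its worth depend on the number of algorithms?

Deng, Schneider and Sivan [1] showed that this player, the optimizer, can approach the Stackelberg value against one learner who has no weakly dominated action. D'Andrea [2] gave examples where this fails with two learners. He also proved that the optimizer can always approach a value $v_{corr}$ against learners with no internal regret, and a value $v_h$ against learners with no regret. In these values the optimizer commits to a mixed action, and the learners answer with the correlated equilibrium, or the point of the Hannan set, that is worst for him. The theorems of [2] do not say when these values exceed the maxmin value, which requires no assumption on the opponents.

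We compute both values for large games with independent standard Gaussian payoffs. There are $k$ learners with $m$ actions each, and the optimizer has $N$ actions. We treat two regimes.

| Regime | Threshold $N^*$ |
|---|---|
| (A) $k\ge2$ fixed, $m\to\infty$ | $4m^{k-1}\ln m$ |
| (B) $m=2$, $k\to\infty$ | $2^k$ |

Our main result is that if $N/N^*\to\rho\in(0,\infty)$, then $v_h$ and $v_{corr}$ converge to the same explicit limit $\psi(\rho)$, and no strategy guarantees asymptotically more. The limit is positive exactly when $\rho>1$, whereas the maxmin value tends to zero. Below the threshold, then, knowing that the opponents have no regret is asymptotically worthless, and no improvement of [2] can change this. For example, if every player has $m$ actions, the optimizer guarantees at least $(1-o(1))\sqrt{2\ln m}$ against one learner and no positive amount against two.

The idea of the proof is as follows. By mixing his $N$ actions, the optimizer can in effect move a Gaussian game among the learners by Euclidean distance about $\sqrt{N/2}$. We show that he must move it by about $\sqrt{N^*/2}$ to destroy all correlated equilibria that are bad for him. This robustness statement, Theorem 4.5, is the main step.

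**Other related work.** Lin and Chen [3] give quantitative versions of the one-learner result. For several learners, the closest recent work is by Collina, Fullerton, Liu and Weinberg [4]. They construct no-swap-regret learners that hold every optimizer to the mixed optimistic Stackelberg value. In Gaussian games this cap tends to infinity (Proposition 3.2). Our upper bound is finite and asymptotically attained, but it answers a different question. We bound guarantees, so our learners may depend on the optimizer's strategy.

For random games, Dresher [5] studied pure equilibria and Alon, Rudov and Yariv [6] studied dominance solvability. Cosson and Massoulié [7] applied Gordon's inequality [8] to random zero-sum games. Locating thresholds by Gaussian comparison goes back to [9]; see also [10]. We also use the dual description of correlated equilibria from [11], and a sequential dominance construction similar to "divide and conquer" in contract theory [12]. We know of no earlier asymptotics for $v_h$ or $v_{corr}$ with several learners.

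## 2 Model

### 2.1 Games and Equilibria

Players $1,\dots,k$ are the learners and player $n=k+1$ is the optimizer. Each learner has action set $[m]=\{1,\dots,m\}$, and $A=[m]^k$ is the set of their profiles. The optimizer has action set $[N]$, and $\Delta_N$ is his set of mixed actions. Player $i$ receives $u_i(a,j)$ at $(a,j)\in A\times[N]$, and payoffs are extended linearly. All norms and distances are Euclidean.

A *table* is a vector $w=(w_i(a))_{i\le n,\,a\in A}$. It describes a game among the learners together with a payoff $w_n$ for the optimizer. Let $U$ be the matrix with entry $u_i(a,j)$ in row $(i,a)$ and column $j$. A mixed action $y$ induces the table $Uy$.

**Definition 2.1.** The set $CED(w)$ of *correlated equilibria* consists of the $\Phi\in\Delta(A)$ such that
$$\sum_{a:\,a_i=b}\Phi(a)\big(w_i(b',a_{-i})-w_i(a)\big)\le0\qquad\text{for all } i\le k \text{ and } b,b'\in[m].$$
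The *Hannan set* $\mathbb H(w)$ is defined by the same inequalities summed over $b$. Both sets are nonempty.

**Definition 2.2.** The *correlated* and *Hannan pessimistic Stackelberg values* [2] are
$$v_{corr}=\sup_{y\in\Delta_N}\min_{\Phi\in CED(Uy)}u_n(\Phi,y),\qquad v_h=\sup_{y\in\Delta_N}\min_{\Phi\in\mathbb H(Uy)}u_n(\Phi,y).$$
The *maxmin value* is $\underline v=\max_y\min_a u_n(a,y)$. The *pure optimistic Stackelberg value* $V_{pure}$ is the supremum of $u_n(a,y)$ over all $y\in\Delta_N$ and all pure Nash equilibria $a$ of $Uy$.

We have $\underline v\le v_h\le v_{corr}$.

**Definition 2.3.** A game is *Gaussian* if the entries of $U$ are independent standard normal variables.

The game is drawn once and is known to the players. We write *w.h.p.* for "with probability tending to one over the draw of the game".

### 2.2 No-Regret

At stage $t$ the learners play $a^t$ and the optimizer plays $j^t$. A strategy maps past action profiles to a mixed action, and the players randomize independently. The regret of learner $i$ for the pair $(b,b')$ after $M$ stages is
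$$\mathrm{Reg}_i^M(b,b')=\sum_{t\le M:\ a_i^t=b}\big(u_i(b',a^t_{-i},j^t)-u_i(a^t,j^t)\big).$$

**Definition 2.4.** A strategy of learner $i$ has *no internal regret* if, whatever the other players do, $\limsup_M\frac1M\mathrm{Reg}_i^M(b,b')\le0$ almost surely for all $b,b'$. It has *no regret* if the same holds for $\sum_b\mathrm{Reg}_i^M(b,b')$, for all $b'$.

**Definition 2.5.** A strategy of the optimizer *guarantees* $v$ against a class of learners if $\liminf_M\frac1M\sum_{t\le M}u_n(a^t,j^t)\ge v$ almost surely against every profile of strategies from that class.

We state D'Andrea's theorem for an arbitrary mixed action, as its proof allows.

**Theorem 2.6** ([2], Theorem 4.7). *Playing $y$ at every stage guarantees $\min_{\Phi\in CED(Uy)}u_n(\Phi,y)$ against no-internal-regret learners, and $\min_{\Phi\in\mathbb H(Uy)}u_n(\Phi,y)$ against no-regret learners.*

## 3 Preliminary Results

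We first check that an upper bound on $v_{corr}$ limits every strategy, including adaptive ones. The argument combines Blackwell's method [13] with the familiar device of following a schedule and falling back on a no-regret procedure (see [14, 15]). We claim no novelty for it.

**Proposition 3.1.** *In any finite game, for every strategy $\sigma_n$ of the optimizer there are no-internal-regret strategies of the learners such that*
$$\limsup_M\frac1M\sum_{t\le M}u_n(a^t,j^t)\le v_{corr}\quad\text{almost surely.}$$

*Proof.* Let $r(a,y)$ be the vector with coordinates
$$\mathbf 1\{a_i=b\}\big(u_i(b',a_{-i},y)-u_i(a,y)\big),\qquad i\le k,\quad b,b'\in[m],$$
and one last coordinate $u_n(a,y)-v_{corr}$. Let $c$ bound its norm. For each $y$, some $\Phi$ satisfies $\sum_a\Phi(a)r(a,y)\le0$ in every coordinate. So for every vector $R$, with positive part $R_+$, we can fix a profile $a(R,y)$ such that $\langle R_+,r(a(R,y),y)\rangle\le0$.

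Let $y^t$ be the mixed action that $\sigma_n$ prescribes at the current history. Each stage is declared *planned* or *free* before it is played. Put
$$R_t=\sum r(a^s,y^s),\qquad X_t=\sum\big(r(a^s,j^s)-r(a^s,y^s)\big),$$
where both sums run over the planned stages $s\le t$. Stage $t$ is planned if $\|X_{t-1}\|\le t^{3/4}$ and all learners played as prescribed at all earlier planned stages. At a planned stage the learners play $a(R_{t-1},y^t)$. At free stages each learner runs the no-internal-regret procedure of [16, Theorem A], applied to the free stages only.

At a planned stage with no deviation,
$$\|(R_t)_+\|^2\le\|(R_{t-1})_++r(a^t,y^t)\|^2\le\|(R_{t-1})_+\|^2+c^2.$$
A planned stage with a deviation is the last planned stage. Hence, on every play, $\|(R_t)_+\|\le c\sqrt t+c$ and $\|X_t\|\le t^{3/4}+2c$. Every coordinate of $R_t+X_t$ is therefore at most $O(t^{3/4})$, which bounds the regret from planned stages. Free stages are selected using only the past, so the regret from them is at most $o(t)$ almost surely. Thus each strategy has no internal regret.

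Now let the optimizer use $\sigma_n$ and let all learners follow these strategies. Then $X_t$ is a martingale with bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, almost surely only finitely many stages are free. The last coordinate of $R_t+X_t$ gives the claim. ∎

Payoffs in a fixed game are bounded, so by Fatou's lemma the same bound holds for the expected average payoff.

Next we consider a single learner, and the optimistic value for any number of learners.

**Proposition 3.2.** *Consider Gaussian games with $N\to\infty$ and arbitrary $k,m$. For every $\epsilon>0$, w.h.p. $V_{pure}\ge(1-\epsilon)\sqrt{2\ln N}$. If $k=1$, the same bound holds for $v_h$.*

*Proof.* Let $\nu$ be the number of pure equilibria induced by a fixed action $j$. Each profile is an equilibrium with probability $m^{-k}$. Two such events are almost surely disjoint if the profiles differ in exactly one coordinate, and independent if they differ in more. So $\mathbb E\nu=1$ and $\mathbb E\nu^2\le2$, which gives $\mathbb P(\nu>0)\ge1/2$.

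The columns of $U$ are independent, so w.h.p. at least $N/3$ actions $j$ induce a pure equilibrium $a(j)$. Choose $a(j)$ using only the learners' payoffs. Given these payoffs, the numbers $u_n(a(j),j)$ are independent standard normals, and their maximum is w.h.p. at least $(1-\epsilon)\sqrt{2\ln N}$. If $k=1$, the Hannan set induced by $j$ is almost surely the point mass at $a(j)$. ∎

## 4 Main Result

Let $Z$ be standard normal and put $\chi(s)=\mathbb E(Z-s)_+^2$. For $\rho\ge0$ define
$$\psi(\rho)=\inf\left\{\frac{s}{\sqrt{1-2\rho\chi(s)}}\ :\ s\ge0,\ \ 2\rho\chi(s)<1\right\}.\tag{1}$$
Since $\chi(0)=1/2$ and $\chi'(0)<0$, letting $s\downarrow0$ shows that $\psi(\rho)=0$ for $\rho\le1$. For $\rho>1$ the admissible values of $s$ are bounded away from zero, so $\psi(\rho)>0$.

**Theorem 4.1.** *Consider Gaussian games in regime (A) or (B). Suppose that $N/N^*\to\rho\in[0,\infty)$ and that $k\ln m=o(N)$, which is automatic if $\rho>0$. Then, in probability,*
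$$\underline v\to0,\qquad v_h\to\psi(\rho),\qquad v_{corr}\to\psi(\rho).$$
*If $\rho<1$, then moreover $v_{corr}\le0$ w.h.p.*

Theorem 2.6 and Proposition 3.1 translate this to the repeated game.

**Corollary 4.2.** *Under the same assumptions, for every $\epsilon>0$, w.h.p. the game has the following two properties.*

1. *Some fixed mixed action guarantees $\psi(\rho)-\epsilon$ against no-regret learners.*
2. *No strategy guarantees $\psi(\rho)+\epsilon$, even against no-internal-regret learners. If $\rho<1$, no strategy guarantees a positive amount against them.*

Since $V_{pure}\to\infty$, the failure of the optimistic guarantee in the first counterexample of [2] occurs w.h.p. in these games.

### 4.1 Gaussian Tools

If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then [17]
$$\operatorname{Var}F\le L^2,\qquad\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\big(-t^2/(2L^2)\big).\tag{2}$$

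We also use the following case of Gordon's inequality [8, Theorem 1.1]. Let $(X_{pq})$ and $(X'_{pq})$ be finite centered Gaussian arrays such that $\mathbb EX_{pq}X_{p'q'}\ge\mathbb EX'_{pq}X'_{p'q'}$, with equality whenever $p=p'$. Then, for any constants $\lambda_{pq}$, the variable $\min_p\max_q(X_{pq}-\lambda_{pq})$ stochastically dominates $\min_p\max_q(X'_{pq}-\lambda_{pq})$.

The next lemma is a standard consequence. We include the proof because we need it for nonconvex sets.

**Lemma 4.3.** *Let $W\in\mathbb R^{d\times d'}$, $g\in\mathbb R^d$ and $h\in\mathbb R^{d'}$ have independent standard normal entries. Let $C\subset\mathbb R^d$ be nonempty, and let $Y\subset\mathbb R^{d'}$ be a nonempty set of unit vectors. Then*
$$\mathbb P\big(\operatorname{dist}(WY,C)=0\big)\le2\,\mathbb P\Big(\operatorname{dist}(g,C)\le\sup_{y\in Y}\langle h,y\rangle\Big).$$

*Proof.* Let $Z$ be another independent standard normal. For $p=(y,c)\in Y\times C$ and a unit vector $q\in\mathbb R^d$, put
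$$X_{pq}=\langle q,Wy\rangle+Z,\qquad X'_{pq}=\langle q,g\rangle-\langle h,y\rangle,\qquad\lambda_{pq}=\langle q,c\rangle.$$
The difference of covariances is $(1-\langle q,q'\rangle)(1-\langle y,y'\rangle)\ge0$, and it vanishes when $p=p'$.

Apply Gordon's inequality to finite index sets. Increase them to countable dense sets, first in $q$ and then in $p$. Stochastic domination survives almost sure limits, so $\operatorname{dist}(WY,C)+Z$ dominates $\operatorname{dist}(g,C)-\sup_Y\langle h,y\rangle$. The first variable is nonpositive with probability at least $\frac12\mathbb P(\operatorname{dist}(WY,C)=0)$. ∎

For independent standard normals $Z_1,Z_2$ and for $\theta,v\ge0$, let
$$\Lambda(\theta,v)=\mathbb E\big(Z_1+\theta(Z_2-v)\big)_+^2.$$

**Lemma 4.4.** *If $v>\psi(\rho)$, then $2\rho\Lambda(\theta,v)<1$ for some $\theta\ge0$. If $0<v<\psi(\rho)$, then $2\rho\Lambda(\theta,v)>1$ for all $\theta\ge0$.*

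*Proof.* The map $\theta\mapsto s=\theta v/\sqrt{1+\theta^2}$ is a bijection from $[0,\infty)$ to $[0,v)$, and
$$\Lambda(\theta,v)=(1+\theta^2)\chi(s)=\frac{\chi(s)}{1-s^2/v^2}.$$
So $2\rho\Lambda(\theta,v)-1$ has the sign of $s^2/v^2-(1-2\rho\chi(s))$.

If $v>\psi(\rho)$, this expression is negative for some $s$ admissible in (1), and that $s$ is necessarily less than $v$. If $0<v<\psi(\rho)$, the expression is positive for every admissible $s$. For other $s$ it is nonnegative, and it can vanish only if $s=0$ and $\rho=1$. That case is excluded because $\psi(1)=0$. ∎

### 4.2 Robustness of Bad Correlated Equilibria

From now on $D=N^*/2$. Thus $D=2m^{k-1}\ln m$ in regime (A) and $D=2^{k-1}$ in regime (B).

For $a^*\in A$, let $\mathcal B(a^*)$ be the set of tables $w$ for which there is **no** $\Phi\in CED(w)$ with $\Phi(a^*)=0$ and $w_n(\Phi)\le0$. It contains every table in which all correlated equilibria give the optimizer a positive payoff. It is invariant under positive scaling, and membership in it does not depend on the coordinate $w_n(a^*)$.

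**Theorem 4.5.** *Let $g$ be a standard Gaussian table, and fix $a^*\in A$ and $\epsilon\in(0,1)$. In regime (A) or (B), w.h.p.*
$$\operatorname{dist}(g,\mathcal B(a^*))^2\ge(1-\epsilon)D.$$

*Proof in regime (A).* We build an equilibrium on profiles where every learner has a high payoff and the optimizer has a low one.

Put $L=\ln m$. Choose $\eta>0$ such that $\sqrt{2-\epsilon}+2\eta\sqrt k\le\sqrt{2-\epsilon/2}$. Let $T$ be the finite set of vectors $\tau\in\{\eta,2\eta,\dots\}^k$ with $\|\tau\|^2\le2-\epsilon/2$, and put $\kappa=\epsilon/(2|T|)$. None of $\eta,T,\kappa$ depends on $m$. For $\tau\in T$ let
$$H_\tau=\{a\in A:\ g_i(a)\ge\tau_i\sqrt L\text{ for all }i\le k,\ \ g_n(a)\le-1\}.$$
Profiles belong to $H_\tau$ independently, each with probability
$$p_\tau=m^{-\|\tau\|^2/2+o(1)}\ge m^{-1+\epsilon/5}\qquad\text{for large }m.\tag{3}$$

**Step 1: two properties of $g$.** A *cylinder intersection* is a set of the form $\{a: a_{-i}\in B_i\text{ for all }i\le k\}$, where $B_i\subset[m]^{k-1}$. We claim that w.h.p. the following hold for all $\tau\in T$.

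- **(P1)** Every cylinder intersection $Q$ with $|Q|\ge\kappa m^k$ satisfies $|Q\cap H_\tau|\ge\kappa p_\tau m^k/2$.
- **(P2)** For all $i\le k$ and $b\ne b'$, we have $\sum_{a\in H_\tau:\,a_i=b}g_i(b',a_{-i})^2\le4p_\tau m^{k-1}$.

There are at most $2^{km^{k-1}}$ cylinder intersections. By Chernoff's bound and (3), each violates (P1) with probability at most $\exp(-\kappa m^{k-1+\epsilon/5}/8)$. A union bound proves (P1).

The sum in (P2) consists of $m^{k-1}$ independent terms distributed as $IZ^2$, where $I$ is Bernoulli$(p_\tau)$ and independent of $Z$. We have
$$\mathbb E\exp(IZ^2/4)=1+(\sqrt2-1)p_\tau\le\exp(p_\tau/2).$$
So each inequality in (P2) fails with probability at most $\exp(-p_\tau m^{k-1}/2)$. Since $k\ge2$, this is at most $\exp(-m^{\epsilon/5}/2)$. There are $O(m^2)$ inequalities, which proves (P2).

The rest of the proof is deterministic. Assume (P1) and (P2), and let $w=g+e$ with $\|e\|^2\le(1-\epsilon)D$. We show that $w\notin\mathcal B(a^*)$ once $m$ exceeds a bound depending only on $k$ and $\epsilon$.

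**Step 2: a large set on which deviations are not raised much.** Put $E_i(a_{-i})=\max_b|e_i(b,a_{-i})|$. Then
$$\frac1{m^k}\sum_{a\in A}\sum_{i\le k}E_i(a_{-i})^2\le\frac{\|e\|^2}{m^{k-1}}\le(2-2\epsilon)L.$$
By Markov's inequality, at least $\epsilon m^k/2$ profiles satisfy $\sum_iE_i(a_{-i})^2\le(2-\epsilon)L$.

For such a profile, round each $E_i(a_{-i})/\sqrt L$ up to a multiple of $\eta$ and add $\eta$. By the choice of $\eta$, the resulting vector lies in $T$. Hence, for some $\tau\in T$, the cylinder intersection
$$Q=\{a:\ E_i(a_{-i})\le(\tau_i-\eta)\sqrt L\text{ for all }i\le k\}$$
has at least $\kappa m^k$ elements. Fix this $\tau$ and write $p=p_\tau$. By (P1), $|Q\cap H_\tau|\ge\kappa pm^k/2$.

**Step 3: pruning.** Delete from $Q\cap H_\tau$ the profile $a^*$, and every profile $a$ with $|e_i(a)|>1$ for some $i\le n$. This removes at most $D+1=o(pm^k)$ profiles, so at least $\kappa pm^k/4$ remain.

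Call $\{a:a_i=b\}$ a *slice*. As long as some slice contains at least one and at most $\kappa pm^{k-1}/(8k)$ remaining profiles, delete those profiles. Each of the $km$ slices is emptied at most once, so at most $\kappa pm^k/8$ profiles are deleted in this way.

We are left with a nonempty set $J$. Each set $J_{i,b}=\{a\in J:a_i=b\}$ is either empty or has more than $\kappa pm^{k-1}/(8k)$ elements.

**Step 4: the equilibrium.** Let $\Phi$ be uniform on $J$. Suppose that $J_{i,b}\ne\emptyset$ and $b'\ne b$. On $J_{i,b}$ we have $w_i(a)\ge\tau_i\sqrt L-1$. By the definition of $Q$, the Cauchy–Schwarz inequality and (P2),
$$\frac1{|J_{i,b}|}\sum_{a\in J_{i,b}}w_i(b',a_{-i})\le(\tau_i-\eta)\sqrt L+\sqrt{\frac{4pm^{k-1}}{|J_{i,b}|}}\le(\tau_i-\eta)\sqrt L+\sqrt{\frac{32k}\kappa}.$$
For large $m$ this is less than $\tau_i\sqrt L-1$, so $\Phi\in CED(w)$. Finally, $\Phi(a^*)=0$, and $w_n(a)\le-1+1=0$ on $J$. Therefore $w\notin\mathcal B(a^*)$. ∎

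*Proof in regime (B).* Here we argue by duality. Write $a^{(i)}$ for the profile $a$ with the action of learner $i$ switched.

**Step 1: certificates.** Let $w\in\mathcal B(a^*)$. No distribution on $A\setminus\{a^*\}$ satisfies the $2k$ equilibrium inequalities together with $w_n(\Phi)\le0$. By the minimax theorem, there are $2k+1$ nonnegative weights $\lambda=(\lambda_0,(\lambda_{i,b}))$ such that
$$\lambda_0w_n(a)+\sum_{i\le k}\lambda_{i,a_i}\big(w_i(a^{(i)})-w_i(a)\big)>0\qquad\text{for all }a\ne a^*.\tag{4}$$
The inequalities are strict, so we may take all weights positive.

Let $\ell_a^\lambda$ be the coefficient vector of the linear form in (4), scaled to unit length. Its support has $2k+1$ coordinates and does not depend on $\lambda$. The supports for distinct $a,a'$ meet only if $a'=a^{(i)}$ for some $i$. They then meet in the coordinates $(i,a)$ and $(i,a')$, where the two vectors have opposite signs. Hence each coordinate lies in at most two supports, and
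$$\langle\ell_a^\lambda,\ell_{a'}^\lambda\rangle\le0\qquad\text{for }a\ne a'.\tag{5}$$

**Step 2: one certificate.** For a table $x$ define
$$F_\lambda(x)=\Big(\sum_{a\ne a^*}\big(-\langle\ell_a^\lambda,x\rangle\big)_+^2\Big)^{1/2}=\max_{\mu\ge0,\ \|\mu\|\le1}\Big\langle-\sum_{a\ne a^*}\mu_a\ell_a^\lambda,\ x\Big\rangle.$$
By (5), $\|\sum_a\mu_a\ell_a^\lambda\|\le\|\mu\|$ for $\mu\ge0$, so $F_\lambda$ is 1-Lipschitz. It vanishes at every $w$ satisfying (4). Consequently
$$\operatorname{dist}(g,\mathcal B(a^*))\ge\inf_{\lambda>0}F_\lambda(g).\tag{6}$$
For fixed $\lambda$ we have $\mathbb EF_\lambda(g)^2=(2^k-1)/2$. By (2), $\mathbb EF_\lambda(g)\ge\sqrt{D-3/2}$. So, for fixed $\delta>0$ and large $k$,
$$\mathbb P\big(F_\lambda(g)\le(1-\delta)\sqrt D\big)\le2\exp(-\delta^2D/3).\tag{7}$$

**Step 3: all certificates.** The *type* of $\lambda$ is the list of integers $\lfloor k^2\min(\lambda_r/\lambda_s,1)\rfloor$ over all ordered pairs $(r,s)$ of indices. It determines the ordering of the weights. There are at most $(k^2+1)^{(2k+1)^2}=\exp(o(D))$ types. Fix one representative of each type. By (7), w.h.p. $F_\lambda(g)\ge(1-\delta)\sqrt D$ for all representatives.

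Let $\lambda,\lambda'$ have the same type, and fix $a$. Among the weights used in (4) at $a$, choose an index $s$ whose weight is largest under both $\lambda$ and $\lambda'$. Divide the two coefficient vectors by $\lambda_s$ and $\lambda'_s$ respectively. The resulting vectors have norm at least one and differ by at most $k^{-2}$ in each coordinate. Projection onto the unit ball is 1-Lipschitz, so
$$\|\ell_a^\lambda-\ell_a^{\lambda'}\|^2\le(2k+1)/k^4.$$
Since each coordinate lies in at most two supports,
$$|F_\lambda(g)-F_{\lambda'}(g)|^2\le\sum_{a\ne a^*}\langle\ell_a^\lambda-\ell_a^{\lambda'},g\rangle^2\le\frac{2(2k+1)}{k^4}\|g\|^2.$$
W.h.p. $\|g\|^2\le2(k+1)2^k$, and then the right side is $o(D)$. Thus w.h.p. the infimum in (6) is at least $(1-\delta-o(1))\sqrt D$. Taking $\delta$ small completes the proof. ∎

### 4.3 Proof of Theorem 4.1

Note that $N/D\to2\rho$ and $\ln|A|=o(D)$. For $\gamma\in\mathbb R^N$ define the convex cone
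$$K_v(\gamma)=\{y\in\mathbb R^N:\ y\ge0,\ \langle\gamma-v\mathbf 1,y\rangle\ge0\}.$$

**The maxmin value.** Uniform play by either side gives
$$\min_a\frac1N\sum_ju_n(a,j)\ \le\ \underline v\ \le\ \max_j\frac1{|A|}\sum_au_n(a,j).$$
In probability, the left side is $O(\sqrt{\ln|A|/N})$ and the right side is $O(\sqrt{\ln N/|A|})$. Both tend to zero, so $\underline v\to0$.

**Upper bound on $v_{corr}$.** Fix $v,\theta\ge0$ with $2\rho\Lambda(\theta,v)<1$. We prove that $v_{corr}\le v$ w.h.p. By Lemma 4.4, this covers every $v>\psi(\rho)$. When $\rho<1$ it also covers $v=0$, since $\Lambda(0,0)=1/2$.

Suppose that $v_{corr}>v$. Then some $y\in\Delta_N$ satisfies $u_n(\Phi,y)>v\ge0$ for all $\Phi\in CED(Uy)$. In particular $u_n(a^*,y)>v$ for some $a^*$. Writing $\gamma=u_n(a^*,\cdot)$, we obtain
$$y\in K_v(\gamma)\qquad\text{and}\qquad Uy\in\mathcal B(a^*).\tag{8}$$
Both conditions remain true when $y$ is scaled to unit length.

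Fix $a^*$ and condition on the row $\gamma$. We apply Lemma 4.3 to the matrix $W$ of the other rows of $U$. We take $Y$ to be the set of unit vectors of $K_v(\gamma)$, and $C$ to be $\mathcal B(a^*)$ with its free coordinate $(n,a^*)$ removed. If $Y$ is empty, (8) cannot occur. For $y\in Y$,
$$\langle h,y\rangle\le\langle h+\theta(\gamma-v\mathbf 1),y\rangle\le S:=\big\|\big(h+\theta(\gamma-v\mathbf 1)\big)_+\big\|.$$
Now integrate over $\gamma$ and sum over $a^*$. All choices of $a^*$ give the same probability by symmetry, so
$$\mathbb P(v_{corr}>v)\le2|A|\ \mathbb P\big(\operatorname{dist}(g,\mathcal B(a^*))\le S\big).$$

The variable $S$ is a $\sqrt{1+\theta^2}$-Lipschitz function of $(h,\gamma)$. For some fixed $\delta>0$, eventually
$$\mathbb ES\le\sqrt{N\Lambda(\theta,v)}\le(1-3\delta)\sqrt D.$$
The distance is 1-Lipschitz in $g$, and by Theorem 4.5 its mean is eventually at least $(1-\delta)\sqrt D$. The event above therefore requires one of the two variables to differ from its mean by at least $\delta\sqrt D$. By (2),
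$$\mathbb P(v_{corr}>v)\le8|A|\exp\Big(-\frac{\delta^2D}{2(1+\theta^2)}\Big)\to0.$$

**Lower bound on $v_h$.** For $\rho\le1$ the bound follows from $v_h\ge\underline v$. Let $\rho>1$ and fix $0<v<v'<\psi(\rho)$. We prove that $v_h\ge v$ w.h.p.

Put $a^*=(1,\dots,1)$, $\gamma=u_n(a^*,\cdot)$ and $K=K_v(\gamma)$. Now let $W$ consist of the learners' rows of $U$. Let $C$ be the cone of payoffs $(w_1,\dots,w_k)$ such that, for every $i\le k$,
$$w_i(1,a_{-i})\ge w_i(a)\qquad\text{whenever }a_1=\dots=a_{i-1}=1\text{ and }a_i\ne1.$$
In the interior of $C$ these inequalities are strict, and the Hannan set is the point mass at $a^*$. Indeed, if learners $1,\dots,i-1$ play 1 with probability one, then learner $i$ gains strictly by always playing 1, unless he already does so.

It therefore suffices to show that w.h.p. $WK$ meets $\operatorname{int}C$. Any $y\in K$ with $Wy\in\operatorname{int}C$ is nonzero, and scaling it into $\Delta_N$ gives $v_h\ge v$.

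Suppose that $WK$ misses $\operatorname{int}C$. By separation, some unit vector $x$ satisfies $\langle x,c\rangle\le0$ for all $c\in C$, and
$$W^{\top}x\in K^*:=\{z:\ \langle z,y\rangle\ge0\text{ for all }y\in K\}.$$
Any unit vector $x$ with the first property satisfies $\langle g,x\rangle\le\operatorname{dist}(g,C)$ for every $g$. Apply Lemma 4.3 to $W^\top$, conditionally on $\gamma$, and use the symmetry of $h$. This gives
$$\mathbb P(WK\cap\operatorname{int}C=\emptyset)\le2\,\mathbb P\big(\operatorname{dist}(-h,K^*)\le\operatorname{dist}(g,C)\big),\tag{9}$$
where $g,h,\gamma$ are independent standard Gaussian vectors. We estimate the two distances.

The constraints defining $C$ involve $m^{k-1}+\dots+m+1$ disjoint blocks of $m$ coordinates. In each block $(z_1,\dots,z_m)$, the coordinate $z_1$ must be the largest.

- In regime (A), raising $z_1$ to the maximum has expected squared cost $\mathbb E(\max_bz_b-z_1)^2\le(2+o(1))\ln m$.
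- In regime (B), each of the $2^k-1$ blocks must lie in a half-plane, at expected squared distance $1/2$.

In both cases $\mathbb E\operatorname{dist}(g,C)^2\le(1+o(1))D$. By (2), w.h.p.
$$\operatorname{dist}(g,C)^2\le(1+o(1))D.\tag{10}$$

For the other distance, consider the function $\theta\mapsto\Lambda(\theta,v')$. It is convex and differentiable, has negative derivative at $0$, and tends to infinity. So it has a minimizer $\theta>0$. With $f=(Z_1+\theta(Z_2-v'))_+$, the first-order condition reads $\mathbb E[f\,(Z_2-v')]=0$. Hence
$$\mathbb E[fZ_1]=\mathbb Ef^2=\Lambda(\theta,v'),\qquad\mathbb E[f\,(Z_2-v)]=(v'-v)\,\mathbb Ef>0.$$
Put $y_j=(h_j+\theta(\gamma_j-v'))_+$. By the law of large numbers, w.h.p. $y\in K$ and
$$\frac{\langle h,y\rangle}{\|y\|}=(1+o(1))\sqrt{N\Lambda(\theta,v')}.$$
For every $z\in K^*$ we then have $\|z+h\|\,\|y\|\ge\langle z+h,y\rangle\ge\langle h,y\rangle$. So w.h.p.
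$$\operatorname{dist}(-h,K^*)^2\ge\big(2\rho\Lambda(\theta,v')-o(1)\big)D.\tag{11}$$

By Lemma 4.4, $2\rho\Lambda(\theta,v')>1$. Together, (10) and (11) show that the right side of (9) tends to zero. Thus $v_h\ge v$ w.h.p. Since $v_h\le v_{corr}$, the theorem follows. ∎

**Remark 4.1.** Estimate (10) also shows that Theorem 4.5 is sharp. One can move the learners' payoffs into $\operatorname{int}C$ and then make the single coordinate $w_n(1,\dots,1)$ positive. So, in both regimes, a Gaussian table is w.h.p. at squared distance $(1+o(1))D$ from the tables in which every correlated equilibrium pays the optimizer a positive amount.

**Remark 4.2.** The results concern guarantees against a whole class of learners. Against a particular known algorithm the optimizer may earn more. We have not determined the threshold for fixed $m\ge3$ and $k\to\infty$, or for payoffs that are not Gaussian.
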